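# When Advice Is Too Short to Help: Lower Bounds for Learning with a Game-Independent Mediator

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents with $m$ actions each and private utilities, advised by a mediator whose signal distribution is fixed before the game is chosen. The agents try to learn responses to their current signals that form an $\varepsilon$-equilibrium. For every $m\ge2$ and every sufficiently small $\varepsilon$, we prove that with signals of at most $c\,\varepsilon^{-1/4}\log\log(2m)/\log(1/\varepsilon)$ bits, every uncoupled procedure needs $2^{n^{\Omega(1)}}$ rounds in the worst case. Here $n$ is large and the constant in the exponent depends on $m$ and $\varepsilon$. Known swap-regret algorithms translate into a mediator with $O(\varepsilon^{-1}\log(\varepsilon^{-1}\log 2m))$ bits and a learning time logarithmic in $n$. The signal length needed for fast learning is therefore polynomial in $1/\varepsilon$, and is $\Theta(\log\log m)$ at each small fixed accuracy. We also show that with at least $3/\sqrt\varepsilon$ actions and $b\le n\varepsilon^{C}$ bits, learning takes at least $2^{c\varepsilon^{-1/4}}/(b\log m)-1$ rounds.

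## 1 Introduction

Agents who know only their own utilities can need exponentially many rounds, in the number of agents, to reach an approximate Nash equilibrium [3, 11]. Correlated equilibria are much easier to find [12]. To play one, however, the agents generally need private signals from a mediator, and the distribution of those signals is fitted to the game.

Hines and Larson [13] study a mediator who may have got this distribution wrong. Their agents test the advice, follow it if it is a correlated equilibrium, and otherwise discard it. Discarding it is not the only option. Signals that are bad as instructions are still correlated, and each agent could learn its own way of responding to them. A stable profile of responses is a correlated equilibrium in Aumann's original sense, where the information structure is given [2]. We ask how much a mediator can speed up learning when its signals are unrelated to the game.

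The tree algorithms of Dagan et al. [6] and Peng and Rubinstein [15] can be read as describing one helpful mediator of this kind. Our contribution is the converse, which covers every mediator and every uncoupled procedure. For small $\varepsilon$, any signals that allow learning in time polynomial in the number of agents must have $(1/\varepsilon)^{\Omega(1)}\log\log(2m)$ bits. The dependence on $m$ is optimal. The exponent of $1/\varepsilon$ lies between $1/4$ and $1$, and we do not close this gap. With enough actions, we also show that signals of length nearly linear in $n$ cannot make the learning time polynomial in both $n$ and $1/\varepsilon$. Both results concern learned responses to the current signal.

The closest work is on sparse equilibria. Anagnostides et al. [1] prove that polynomially sparse correlated equilibria of concave games are hard to find at inverse-polynomial accuracy. We borrow their damped map $x+\eta(F(x)-x)$, and like them we use an entropy argument. The idea of exhausting hidden correlation over many stages comes from Foster, Golowich and Kakade [8] and Peng and Rubinstein [16]. Our setting differs in that the games are finite, so their correlated equilibria are easy to learn, and the joint signal may take exponentially many values. Our accuracy is also inverse-polylogarithmic in the number of signals per agent.

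## 2 Background

A *stage game* has agents $1,\dots,n$, action sets $A_i$ of size $m\ge2$, and utilities $u_i:A\to[0,1]$, where $A=\prod_iA_i$.

**Definition 1.** *A $b$-bit mediator, $b\ge1$, is a probability distribution on $S=\prod_iS_i$, where $|S_i|\le2^b$. It draws $s$ and privately sends $s_i$ to agent $i$.*

**Definition 2.** *A response rule for agent $i$ is a map $f_i:S_i\to\Delta(A_i)$. Agents randomize independently given their signals. A profile $f$ is an $\varepsilon$-equilibrium if no agent can raise its expected utility by more than $\varepsilon$ by changing its rule.*

The joint action under such a profile is distributed as an $\varepsilon$-correlated equilibrium. In [13], $S_i=A_i$ and the rule being tested is the identity.

Logarithms are to base 2. We write $H$ for entropy and $H_2$ for binary entropy. On $\mathbb R^d$ we use the normalized inner product $\langle x,y\rangle=\frac1d\sum_jx_jy_j$ and its norm $|x|$. For a random scalar or vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$.

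We rely on two results about randomized communication with public coins and error $1/3$.

**Fact 1** ([9, Corollary 1.3]). *There are constants $\lambda\ge1$ and $\gamma\in(0,1)$ with the following property. Let $d$ be even and let $F:[0,1]^d\to[0,1]^d$ be $\lambda$-Lipschitz. Alice knows the first $d/2$ coordinates of $F$ and Bob knows the rest. Finding $x$ with $|F(x)-x|\le\gamma$ requires $2^{\Omega(d)}$ bits in the worst case.*

**Fact 2** ([10, Theorem 1 and Section 2]). *Suppose a search problem on $N$ bits, possibly with a promise, requires $q$ randomized queries. For each input bit, give Bob an array of $N^{256}$ bits and give Alice the index of an entry that equals the input bit. The resulting problem requires $\Omega(q)$ bits of communication.*

## 3 Setup

The stage game is repeated, with fresh signals in every round. In an *uncoupled procedure*, each agent acts on the basis of its own utility function, its own signals, all past joint actions, and random bits that may be shared. After $t$ rounds it uses the same information to choose a response rule. There is no limit on computation.

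**Definition 3.** *A mediator supports $\varepsilon$-learning in $t$ rounds if some uncoupled procedure, in every game, produces an $\varepsilon$-equilibrium after $t$ rounds with probability at least $0.9$.*

The mediator and the procedure may depend on $n$, $m$ and $\varepsilon$, but not on the game. Our benchmark is the following translation of [6, 15].

**Proposition 1.** *For $n\ge2$ and $\varepsilon\le1/2$, some mediator with $O(\varepsilon^{-1}\log(\varepsilon^{-1}\log2m))$ bits supports $\varepsilon$-learning in $(\varepsilon^{-1}\log 2m)^{O(1/\varepsilon)}\log n$ rounds.*

We include a proof in the Appendix. The proposition raises two questions.

**First question:** Can much shorter signals give learning in time polynomial in $n$?

**Second question:** Can longer signals remove the exponential dependence on $1/\varepsilon$?

Sections 5 and 6 address them in turn. Both use the standard simulation argument [11].

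**Lemma 1.** *Suppose each utility function is known to Alice or to Bob. With $(t+1)n\lceil\log m\rceil$ bits, they can run a $t$-round procedure and both obtain a joint action drawn from the learned rules. Agents whose utilities are known to both need not be counted in $n$.*

*Proof.* They draw all signals with public coins. Each party simulates its own agents and announces their actions, for $t$ rounds and then once more under the learned rules. Agents known to both are simulated with public coins. □

## 4 The Initial Construction

A utility function cannot refer to signals, so a game must learn about them through actions. We divide the agents into groups and reward each group for forecasting some function of the joint action. Since the mediator is fixed first, we can choose the groups so that all of them forecast in nearly the same way.

Let $D=\lfloor\log m\rfloor$. Identify actions with tables in $\{-1,1\}^D$, treating any surplus actions as duplicates. A *task* for a group $G$ has two parts:

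- a *colouring* $\chi:A\to[D]$ that does not depend on the actions of $G$;
- a *target* $\varphi:A\to[-1,1]$ that no single member of $G$ can change by more than $\varepsilon$.

Agent $i$'s *vote* is the table entry $v_i=a_i(\chi)$. The group's *forecast* is twice its average vote. Given a profile of response rules, define
$$M^\chi\varphi=\frac1n\sum_{i=1}^n\mathbb E[\varphi\mid s_i,\chi].$$
This operator is an average of orthogonal projections, so it is a self-adjoint contraction.

**Lemma 2.** *Fix a $b$-bit mediator and $\varepsilon<1$, and let $n\ge(20\cdot2^bDQ^2/\varepsilon)^2$. There is a partition of the agents into $Q$ groups, each of size at least $n/(2Q)$, with the following property. For any assignment of tasks there is a game, in which each agent's utility is determined by its group's task, such that in every $\varepsilon$-equilibrium every group satisfies*
$$\|\text{forecast}-M^\chi\varphi\|\le12\sqrt\varepsilon .$$

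*Proof.* **Choosing the groups.** Independently give each agent a uniformly random group and a uniformly random threshold $\tau_i\in[-2,2]$. For random variables $\psi\in[-2,2]$ and $\chi\in[D]$, put
$$J_i(\psi)=\mathbb E\,\big|\mathbb E[\psi\mid s_i,\chi]-\tau_i\big|.$$
Let $J_G$ be the average of $J_i$ over $G$. We claim that for some choice of groups and thresholds,
$$\Big|J_G(\psi)-1-\tfrac14\mathbb E[\psi M^\chi\psi]\Big|\le\varepsilon\tag{1}$$
holds for all $G$, $\psi$, $\chi$ and all response rules at once.

Write $\Phi_k=\mathbb E[\psi\mathbf 1\{\chi=k\}\mid s]$ and $W_k=\Pr(\chi=k\mid s)$. Numbering each agent's signals from $1$ to at most $2^b$, we have
$$J_i(\psi)=\sum_{k\le D}\ \sum_{z\le2^b}\big|\mathbb E[(\Phi_k-\tau_iW_k)\mathbf 1\{s_i=z\}]\big|.\tag{2}$$
So it suffices to take suprema over families of functions on $S$ with $|\Phi_k|\le2W_k$ and $\sum_kW_k=1$. This class does not depend on the response rules.

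Let $\xi_i$ indicate that $i\in G$. For $|x|\le2$ the mean of $|x-\tau_i|$ is $1+x^2/4$. Hence the mean of $\frac Qn\sum_i\xi_iJ_i(\psi)$ is $1+\frac14\mathbb E[\psi M^\chi\psi]$. Let $Z_G$ be the supremum of the absolute deviation from this mean.

Let $r_i$ be independent random signs. The symmetrization and contraction inequalities [14] state that, for independent random functions $z_i$,
$$\mathbb E\sup\Big|\sum_i(z_i-\mathbb Ez_i)\Big|\le2\,\mathbb E\sup\Big|\sum_ir_iz_i\Big|,\qquad
\mathbb E\sup\Big|\sum_ir_i|z_i|\Big|\le2\,\mathbb E\sup\Big|\sum_ir_iz_i\Big|.$$
Apply the first to $\xi_iJ_i$, and then the second to each of the $2^bD$ terms in (2). By Cauchy–Schwarz, each remaining supremum is at most
$$2\Big\|\sum_ir_i\xi_i\mathbf 1\{s_i=z\}\Big\|+\Big\|\sum_ir_i\xi_i\tau_i\mathbf 1\{s_i=z\}\Big\|,$$
whose mean is at most $4\sqrt n$. Therefore $\mathbb EZ_G\le16\cdot2^bDQ/\sqrt n$.

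Also $Z_G'=\big|Q|G|/n-1\big|$ has mean at most $\sqrt{Q/n}$. By the assumption on $n$, some outcome has $\sum_G(Z_G+4Z'_G)\le\varepsilon$. Since $J_i\le4$, this outcome satisfies (1) and the bound on group sizes.

**Choosing the utilities.** For $i\in G$, let $\varphi^i$ be $\varphi$ with $a_i$ replaced by a fixed action, and set
$$u_i=\tfrac12+\tfrac16\,v_i(\varphi^i-\tau_i).$$
Consider an $\varepsilon$-equilibrium. Let $x_i=\mathbb E[v_i\mid s,a_{-i}]$, which is a function of $(s_i,\chi)$. An agent can choose each entry of its table separately, so the best attainable value of $\mathbb E[v_i(\varphi^i-\tau_i)]$ is $J_i(\varphi^i)$. Since $|\varphi-\varphi^i|\le\varepsilon$,
$$\mathbb E[x_i(\varphi-\tau_i)]\ge J_i(\varphi)-8\varepsilon .$$
For any $|\psi|\le1$ we also have $J_i(\varphi+\psi)\ge\mathbb E[x_i(\varphi+\psi-\tau_i)]$. Let $\bar x$ be the average of $x_i$ over $G$. Combining these inequalities with (1) gives
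$$\mathbb E[\bar x\psi]\le\tfrac12\mathbb E[\psi M^\chi\varphi]+\tfrac14\|\psi\|^2+10\varepsilon .$$
Put $\Delta=\bar x-\frac12M^\chi\varphi$ and take $\psi=\Delta/2$. Then $\frac7{16}\|\Delta\|^2\le10\varepsilon$, so $\|\Delta\|\le5\sqrt\varepsilon$.

Finally, given $s$ and the actions outside $G$, the votes are independent with means $x_i$. Their average is therefore within $|G|^{-1/2}\le\sqrt\varepsilon$ of $\bar x$ in norm. Doubling gives the result. □

### 4.1 Examples

Two informal examples show what remains to be done. Take $d$ groups and a constant colouring, and write $M$ for the resulting operator. Let $X$ be the vector of forecasts, clipped to $[0,1]^d$, and give group $j$ the target $F_j(X)$. In equilibrium, $X\approx MF(X)$.

**Example 1:** Suppose every agent receives the same signal. Then $X$ is nearly a function of that signal, and so is $F(X)$. Hence $X\approx F(X)$, and Fact 1 makes learning slow.

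**Example 2:** Under the mediator of Proposition 1, the agents solve $X\approx MF(X)$ quickly. They can do so because $M$ averages $F(X)$ over states that are far apart, so $X$ need not be near a fixed point.

## 5 Repeated Refinement

We now answer the first question.

**Theorem 1.** *There are constants $c,\varepsilon_0>0$ such that, for every $m\ge2$ and $\varepsilon\le\varepsilon_0$, there are $\kappa>0$ and $n_0$ with the following property. If $n\ge n_0$ and*
$$b\le c\,\frac{\varepsilon^{-1/4}\log\log(2m)}{\log(1/\varepsilon)},$$
*then no $b$-bit mediator supports $\varepsilon$-learning in fewer than $2^{n^\kappa}$ rounds.*

The game in the proof cuts the set of outcomes into smaller and smaller cells, and confines the averaging to each cell. A stage that fails to produce a fixed point supplies a new cut, which adds a constant amount of entropy to the cell. We arrange that one agent's signal, together with one colour, usually identifies the cell. A short signal therefore limits the number of stages that can fail.

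**Parameters.** Take $\lambda$ and $\gamma$ from Fact 1, and set
$$\delta=\frac{\gamma^2}{10^4(\lambda+1)^2},\quad\rho=12\sqrt\varepsilon,\quad T=\big\lfloor\sqrt{\delta/\rho}\big\rfloor,\quad\eta=T^{-2},\quad\ell=\log(1+D),\quad L=\Big\lfloor\frac{\delta\ell T}{\log T}\Big\rfloor .$$
We have $T=\Theta(\varepsilon^{-1/4})$ and $\ell\ge\max\{1,\frac12\log\log2m\}$. For small enough $c$ and $\varepsilon_0$, it follows that
$$\rho\le\delta\eta,\qquad\eta\le\delta/4,\qquad b+\ell+1\le\delta L.\tag{3}$$
Let $d$ be the largest even integer that is at most $n^{1/(5L)}$, and let $F$ be an instance of Fact 1.

**The game.** A *cut* is a pair $(j,\theta)$ with $j\in[d]$ and $\theta\in\{1/T,2/T,\dots,1\}$. Sequences of at most $L$ cuts form a tree. A node of depth $k$ has a *cell* $h\in\{0,1\}^k$. If $k<L$, it also has a *point* $X\in[0,1]^d$. Both are functions of the joint action. The root's cell is the empty string, and the child reached by $(j,\theta)$ appends the bit $\mathbf 1\{X_j\ge\theta\}$ to $h$.

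To define $X$, call a pair of maps $\chi:\{0,1\}^k\to[D]$ and $\sigma:\{0,1\}^k\to\{-1,1\}$ a *sketch*, as in CountSketch [5]. The node has one group for each sketch and each $j\in\{0,\dots,d\}$, with colouring $\chi(h)$. Let $N_j$ be the average over all sketches of $\sigma(h)$ times the corresponding forecast. For $j\ge1$, let
$$X_j=\frac{N_j}{\max(N_0,\rho)}\quad\text{clipped to }[0,1].$$
The group's target is $\sigma(h)Y_j$, where
$$Y_0=1,\qquad Y=(Y_1,\dots,Y_d)=X+\eta g,\qquad g=F(X)-X.$$
Every $Y_j$ lies in $[0,1]$. The cells and points can be computed from the joint action without knowing $F$.

We check that Lemma 2 applies. For fixed $m$ and $\varepsilon$ there are $Q=O(d^L)=O(n^{1/5})$ groups, so its size condition holds for large $n$. A node's cell depends only on the groups of its proper ancestors. One agent at a node changes each coordinate of its point by $O(Q/n)$, and each of its targets by $O(\sqrt d\,Q/n)$. This is at most $\varepsilon$ for large $n$. We take the game given by Lemma 2 and fix any $\varepsilon$-equilibrium of it.

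**Neighbours.** At any node, including a leaf, define a pair of outcomes as follows. Draw $\omega=(s,a)$ from the equilibrium. Independently draw an agent $i$ and a map $\chi$ uniformly. Then draw a fresh outcome $\omega'$ conditioned on having the same $s_i$ and the same $\chi(h)$ as $\omega$. The pair $(\omega,\omega')$ is exchangeable. Using primes for values at $\omega'$, define
$$p=\Pr(h\ne h'),\qquad K\varphi=\mathbb E[\mathbf 1\{h=h'\}\varphi'\mid\omega],\qquad w=K1 .$$
At an internal node, also let $V=\mathbb E\,|X-\mathbb E[X\mid h]|^2$.

We first show that $X$ differs little between neighbours in the same cell, and that it is nearly a fixed point when $p$ and $V$ are small.

**Lemma 3.** *At every internal node,*
$$\mathbb E\big[\mathbf 1\{h=h'\}|X-X'|^2\big]\le4\eta,\tag{4}$$
$$\mathbb E|g|^2\le3\delta+p+(\lambda+1)^2V.\tag{5}$$

*Proof.* The average of $\sigma(h)\sigma(h')$ over all $\sigma$ is $\mathbf 1\{h=h'\}$. Lemma 2 and the triangle inequality therefore give $\|N_j-KY_j\|\le\rho$ for $j=0,\dots,d$.

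Let $N^*=\max(N_0,\rho)$, so that $\|N^*-w\|\le2\rho$. For $j\ge1$ we have $0\le KY_j\le w$. Whether $X_j$ is unclipped, clipped at $0$ or clipped at $1$, this implies
$$|wX_j-KY_j|\le|N^*-w|+|N_j-KY_j|.$$
Thus $wX-KX=\eta Kg+e$ with $\|e\|\le3\rho$. By exchangeability, every random vector $Z=Z(\omega)$ satisfies
$$\tfrac12\mathbb E\big[\mathbf 1\{h=h'\}\langle Z-Z',X-X'\rangle\big]=\mathbb E\langle Z,wX-KX\rangle=\eta\,\mathbb E\langle Z,Kg\rangle+\mathbb E\langle Z,e\rangle.\tag{6}$$
For $Z=X$ the right side is at most $\eta+3\rho\le2\eta$. This proves (4).

Now take $Z=U=\mathbb E[g\mid h]$. The left side of (6) vanishes, so $\mathbb E\langle U,Kg\rangle\le3\rho/\eta\le3\delta$. Since $U=U'$ whenever $h=h'$, exchangeability gives
$$\mathbb E\langle U,Kg\rangle=\mathbb E[\mathbf 1\{h=h'\}\langle U,g\rangle]\ge\|U\|^2-p .$$
Hence $\|U\|^2\le3\delta+p$. The map $x\mapsto F(x)-x$ is $(\lambda+1)$-Lipschitz, so $\|g-U\|^2\le(\lambda+1)^2V$. Adding these two bounds proves (5). □

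Next we show that cells remain easy to identify.

**Lemma 4.** *For each $k\le L$, the average of $p$ over the nodes of depth $k$ is at most $20\delta$.*

*Proof.* Put $\nu=1/D$. Let $q$ be the conditional probability of the realized cell $h$ given $s_i$. Let $\pi=\Pr(h'=h\mid i,s_i,h)$. Every other cell shares the colour of $h$ with probability $\nu$, so Jensen's inequality gives
$$\pi\ge\frac q{q+\nu(1-q)}\ge\frac q{q+\nu}.\tag{7}$$
We use the potential
$$\Psi=\mathbb E\,\Lambda(q),\qquad\Lambda(q)=\log\frac{1+\nu}{q+\nu}\in[0,\ell],$$
which is zero at the root. Since $q+\nu(1-q)\ge(q+\nu)/2$,
$$1-\pi\le\frac{2\nu(1-q)}{q+\nu}=2\nu\big(2^{\Lambda(q)}-1\big)\le\frac{2\Lambda(q)}\ell .$$
The last step uses convexity and $2^\ell-1=D$. Therefore $p\le2\Psi/\ell$.

Consider a child that appends the bit $\beta$, and let $y=\Pr(\beta=1\mid s_i,h)$. Given $(i,s_i,h)$ and the event $h'=h$, the outcomes $\omega$ and $\omega'$ are independent and both have the conditional law given $(s_i,h)$. So, for the parent's pair,
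$$\Pr(h=h',\beta\ne\beta')=\mathbb E[2\pi y(1-y)].$$
The fraction of cuts separating $X$ from $X'$ is at most $|X-X'|+1/T$. By (4) and Cauchy–Schwarz,
$$\operatorname*{avg}_{\text{children}}\ \mathbb E[2\pi y(1-y)]\le3/T.\tag{8}$$

To bound the change in $\Psi$, let $\Gamma(z)=z\Lambda(z)$. Given $(i,s_i)$, a cell of conditional probability $q$ contributes $\Gamma(q)$ to $\Psi$. For $0<z\le q$,
$$-\Gamma''(z)=\frac{z+2\nu}{(z+\nu)^2\ln2}\le\frac{2q}{q+\nu}\cdot\frac1{z\ln2}.$$
Integrating and using (7), we obtain
$$\Gamma(yq)+\Gamma((1-y)q)-\Gamma(q)=\int_0^{yq}\!\!\int_0^{(1-y)q}-\Gamma''(z_1+z_2)\,dz_2\,dz_1\le2\pi qH_2(y).$$
Thus the child's potential exceeds the parent's by at most $2\,\mathbb E[\pi H_2(y)]$.

Gibbs' inequality against the distribution $(\frac1{T+1},\frac T{T+1})$ gives
$$H_2(y)\le\min(y,1-y)\log T+\log(1+1/T)\le2y(1-y)\log T+2/T .$$
By (8), the average increase in $\Psi$ is at most $10(\log T)/T$ per level. The average of $\Psi$ at depth $k\le L$ is therefore at most $10\delta\ell$, and the lemma follows. □

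The remaining step uses the signal length to bound the total entropy.

**Lemma 5.** *Choose a depth uniformly from $\{0,\dots,L-1\}$ and then a uniform node of that depth. The mean of $V$ is at most $11\delta$.*

*Proof.* At a leaf, $(i,\chi)$ is independent of $h$, and $h'$ is generated from $(i,\chi,s_i,\chi(h))$. By data processing and Fano's inequality,
$$H(h)\le b+\log D+H(h\mid h')\le b+\ell+1+pL .$$
By (3) and Lemma 4, the average of $H(h)$ over the leaves is at most $21\delta L$.

At an internal node, $H_2(y)\ge4y(1-y)$ gives $H(\beta\mid h)\ge4\,\mathbb E\operatorname{Var}(\beta\mid h)$. The average over $\theta$ of the bits $\mathbf 1\{X_j\ge\theta\}$ is within $1/T$ of $X_j$. By convexity of the variance,
$$\operatorname{Var}(X_j\mid h)\le2\operatorname*{avg}_\theta\operatorname{Var}(\beta\mid h)+2\eta .$$
So the average of $H(\beta\mid h)$ over the children is at least $2V-4\eta$. The chain rule now gives $L(2\bar V-4\eta)\le21\delta L$, where $\bar V$ is the mean in the statement. Since $\eta\le\delta/4$, we get $\bar V\le11\delta$. □

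*Proof of Theorem 1.* By Lemmas 3–5, in every $\varepsilon$-equilibrium some node has
$$\mathbb E|g|^2\le23\delta+11(\lambda+1)^2\delta\le\gamma^2/400 .$$
At that node, $|F(X)-X|\le\gamma/2$ with probability at least $0.99$.

Suppose the mediator supports $\varepsilon$-learning in $t$ rounds. Each utility function involves at most one coordinate of $F$, so Alice and Bob can use Lemma 1 to draw a joint action. Both then know the point at every internal node. For each of these nodes, each party sends one bit saying whether its half of the coordinates contributes at most $\gamma^2/2$ to $|F(X)-X|^2$.

With probability at least $0.89$, some node passes both checks, and any such node solves the problem of Fact 1. Hence
$$(t+1)n\lceil\log m\rceil+2n\ge2^{\Omega(d)}.$$
This proves the theorem with $\kappa=1/(6L)$. □

The theorem applies in particular to the mediators of [13], whose signals are suggested actions.

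**Corollary 1.** *There are constants $c',C'>0$ such that the following holds for each sufficiently large fixed $m$, as $n\to\infty$. Some mediator with $S_i=A_i$ supports $\varepsilon$-learning in $O(\log n)$ rounds for $\varepsilon=C'\log\log m/\log m$. Every mediator with $S_i=A_i$ needs $2^{n^{\Omega(1)}}$ rounds for $\varepsilon=c'/\log^4m$.*

*Proof.* At the first accuracy, Proposition 1 uses at most $m$ signals. At the second, $b=\lceil\log m\rceil$ satisfies the hypothesis of Theorem 1. □

## 6 Long Signals

We turn to the second question.

**Theorem 2.** *There are constants $c,C,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $m\ge3/\sqrt\varepsilon$ and $n\ge b\varepsilon^{-C}$, then any $b$-bit mediator that supports $\varepsilon$-learning in $t$ rounds has*
$$t+1\ge\frac{2^{c\varepsilon^{-1/4}}}{b\log m}.$$

Lemma 2 needs $n$ to be exponential in $b$. With more actions and no colours, a nearly linear dependence is enough. In this section, actions are $m$ equally spaced points of $[-1,1]$, and a group's forecast is its average action. Write $E_i=\mathbb E[\,\cdot\mid s_i]$ and $M=\frac1n\sum_iE_i$.

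**Lemma 6.** *Fix a $b$-bit mediator and $\varepsilon<1$. Let $m\ge3/\sqrt\varepsilon$ and $n\ge64Q^2(b+\log n)/\varepsilon$. There is a partition into $Q$ groups with the following property. Give each group a target $\varphi\in[-1,1]$ that does not depend on its own actions, and give its members utility $1-(a_i-\varphi)^2/4$. Then in every $\varepsilon$-equilibrium, $\|\text{forecast}-M\varphi\|\le4\sqrt\varepsilon$ for every group.*

*Proof.* Assign groups independently and uniformly, and let $\xi_i$ indicate $i\in G$. The projections $E_i$ are supported on the span of the indicators $\mathbf 1\{s_i=z\}$. This space has dimension at most $n2^b$ and depends only on the mediator.

We use the matrix Hoeffding inequality [18]. It says that a sum of $n$ independent, centred, self-adjoint $r\times r$ matrices of norm at most $a$ has norm at least $x$ with probability at most $2r\exp(-x^2/(8na^2))$. Apply it to $(Q\xi_i-1)E_i/n$ and take a union bound over the groups. Some partition then satisfies
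$$\Big\|\tfrac Qn\textstyle\sum_{i\in G}E_i-M\Big\|_{\rm op}\le\sqrt\varepsilon/2\quad\text{for all }G.$$
Evaluating on the constant function gives $\big|Q|G|/n-1\big|\le\sqrt\varepsilon/2$. So the average of $E_i$ over $G$ is within $\sqrt\varepsilon$ of $M$.

The action grid has spacing at most $\sqrt\varepsilon$. Comparing with the rule that rounds $E_i\varphi$ to the grid, an $\varepsilon$-equilibrium has $\|a_i-E_i\varphi\|^2\le4\varepsilon+\varepsilon/4$. The triangle inequality finishes the proof. □

The hard game makes two teams race along a hidden list. Its encoding of positions by a tree of nearly orthogonal vectors follows the online swap-regret lower bound in [1].

*Proof of Theorem 2.* Let $R=\lfloor c_1\varepsilon^{-1/4}\rfloor$ for a small constant $c_1$. Put $W=2^R$, $\rho=4\sqrt\varepsilon$ and $\tau=1/(100(R+1))$. For small $\varepsilon$ we have $\rho\le\tau/4$.

**The hidden list.** For a position $p\in\{0,\dots,W-1\}$ and a level $k\in\{0,\dots,R\}$, let $p^{(k)}=2^k\lfloor p/2^k\rfloor$. A *key* is a tuple $x=(p;x_0,\dots,x_R)$ with $x_l\in[W^2]$, and $\operatorname{pos}(x)=p$. Its truncation $x^{(k)}$ has position $p^{(k)}$ and entries $x_{\max(k,l)}$ for $l=0,\dots,R$.

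Hidden names $z_0=1$ and $z_1,\dots,z_{W-1}\in[W^2]$ define the *genuine* keys
$$\operatorname{key}(p)=(p;z_{p^{(0)}},\dots,z_{p^{(R)}}).$$
They satisfy $\operatorname{key}(p)^{(k)}=\operatorname{key}(p^{(k)})$. A table maps $\operatorname{key}(p)$ to $\operatorname{key}(\min(p+1,W-1))$, and maps every other key to $\operatorname{key}(0)$.

Finding $\operatorname{key}(W-1)$ takes $\Omega(W)$ queries to this table. To see this, draw the names uniformly. Compare the table with an oracle that answers $\operatorname{key}(0)$ whenever the $r$th query has position at least $r$, and answers truthfully otherwise. The oracle's first $r$ answers depend only on $z_0,\dots,z_r$. Each answer therefore differs from the table's with probability at most $W^{-2}$. So $W-2$ queries succeed with probability at most $1/W$.

Apply Fact 2 to the table, which has $2^{O(R^2)}$ bits. For each key $x$, Alice's indices for that entry form a string $\operatorname{tag}(x)$ of $O(R^4)$ bits. Bob can evaluate any pair consisting of a key and a proposed tag. If the tag is correct, he obtains the table entry. Finding $\operatorname{key}(W-1)$ now requires $\Omega(W)$ bits of communication.

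**The game.** A *word* is a key or a pair of a key and a tag. Assign the words codewords in $\{-1,1\}^d$ whose pairwise inner products are at most $\rho$ in absolute value. Random codewords show that $d=O(R^4/\rho^2)$ is enough.

Alice and Bob each have a team with $d$ groups per level, so $Q=2(R+1)d$ is polynomial in $1/\varepsilon$. For a large constant $C$, Lemma 6 applies to $\lceil b\varepsilon^{-C}\rceil$ of the agents. We call these agents active and give all others constant utility.

A word is *loud* in a team if, at some level, its codeword has inner product at least $\tau$ with the team's forecast vector. Define two keys, using fixed tie-breaking and the default $\operatorname{key}(0)$:

- $x$ is the key of largest position that is loud in Bob's team.
- $y$ is the key of largest position that Bob obtains by evaluating a pair that is loud in Alice's team.

At level $k$, the targets of Alice's groups are the coordinates of the codeword of $(x^{(k)},\operatorname{tag}(x^{(k)}))$. The targets of Bob's groups are those of the codeword of $y^{(k)}$. Each party knows its own team's utilities, and each team's targets depend only on the other team's actions.

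**Reading the forecasts.** Fix an $\varepsilon$-equilibrium. Obtain $\omega'$ from $\omega$ by resampling given the signal of a uniformly random active agent. The pair is exchangeable, and $M\varphi=\mathbb E[\varphi'\mid\omega]$.

Call $\omega$ *clean* if all $2(R+1)$ forecast vectors are within $\tau/4$ of $M$ applied to their targets. By Lemma 6 and Markov's inequality, this fails with probability at most $\zeta=32(R+1)\rho^2/\tau^2$.

At a clean $\omega$, a word's inner product at a given level is within $\tau/2$ of the conditional probability that it is that level's target word at $\omega'$. A loud word thus has conditional probability at least $\tau/2$ at some level. Any other word has conditional probability below $2\tau$ at every level.

In particular, loud pairs at a clean $\omega$ have correct tags, so $y$ is genuine. If $x$ is not genuine at a clean $\omega$, then $y'$ is not genuine with conditional probability at least $\tau/2$. By Markov's inequality,
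$$\Pr(x\text{ is not genuine})\le\zeta+2\zeta/\tau.\tag{9}$$

**Each team stays ahead of the other.** Any final segment of the positions is a union of at most $R+1$ intervals $[p,p+2^k)$ with $2^k$ dividing $p$. Every genuine key with position in such an interval has level-$k$ truncation $\operatorname{key}(p)$.

Suppose $\omega$ is clean and $\operatorname{pos}(y)<W-1$. No correctly tagged genuine key of position at least $\operatorname{pos}(y)$ is loud in Alice's team, since evaluating it would give a key beyond $y$. Hence
$$\Pr\big(x'\text{ is genuine},\ \operatorname{pos}(x')\ge\operatorname{pos}(y)\mid\omega\big)\le2\tau(R+1).\tag{10}$$
Likewise, no key beyond $\operatorname{pos}(x)$ is loud in Bob's team. Using this at clean outcomes and then exchanging $\omega$ and $\omega'$ gives
$$\Pr\big(y\text{ is genuine},\ \operatorname{pos}(y)>\operatorname{pos}(x')\big)\le\zeta+2\tau(R+1).\tag{11}$$

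If $y\ne\operatorname{key}(W-1)$, then $\omega$ is not clean, or $x'$ is not genuine, or one of the events in (10) and (11) occurs. Therefore
$$\Pr\big(y\ne\operatorname{key}(W-1)\big)\le5\zeta/\tau+4\tau(R+1)=O(R^4\varepsilon)+0.04\le0.05$$
when $c_1$ is small.

By Lemma 1, a $t$-round procedure lets Bob find $\operatorname{key}(W-1)$ with probability at least $0.85$, and he can announce it with $O(R^2)$ further bits. So
$$(t+1)\lceil b\varepsilon^{-C}\rceil\lceil\log m\rceil+O(R^2)=\Omega(2^R).$$
For small $\varepsilon$ this gives the theorem with $c=c_1/2$. □

Some bound on the signal length is necessary here. Internal-regret learning makes the empirical distribution of play an $\varepsilon$-correlated equilibrium within $\operatorname{poly}(m,1/\varepsilon)\log n$ rounds [4]. In the spirit of Forges's universal devices [7], a mediator could draw one joint action independently from every possible history of that length and send each agent its components. The agents would then follow the draw belonging to the history that occurred. Such signals are exponentially long.

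## 7 Conclusion

We studied agents who learn how to respond to a mediator that knows nothing about their game. For small $\varepsilon$, the signal length needed for learning in time polynomial in the number of agents is $(1/\varepsilon)^{\Theta(1)}\log\log(2m)$. At our upper bound on the length, the learning time is logarithmic in the number of agents. Below our lower bound, it is exponential in a power of that number. With enough actions and agents, much longer signals still leave a learning time exponential in a power of $1/\varepsilon$. A mediator fitted to the game faces neither obstacle, since $\lceil\log m\rceil$ bits serve at every accuracy.

Several questions remain. The exponent of $1/\varepsilon$ in both theorems is $1/4$, against $1$ in Proposition 1. We also do not know whether $2^{n^\kappa}$ in Theorem 1 can be raised to $2^{\Omega(n)}$. Finally, our bounds do not cover agents who store old signals and continue to communicate while they play.

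## A Proof of Proposition 1

*Proof.* The construction and the telescoping argument are those of [6, 15]. Take a complete $B$-ary tree of depth $R$, where $B=\lceil8\varepsilon^{-2}\ln m\rceil$ and $R=\lceil4/\varepsilon\rceil$. The mediator draws a uniform leaf. It sends each agent the ancestor of that leaf at an independent uniform depth in $\{1,\dots,R\}$. There are at most $2B^R$ signals.

While learning, the agents ignore their signals and visit the leaves from left to right. They spend $\lceil8\varepsilon^{-2}\ln(20nmB^R)\rceil$ rounds at each leaf. In every such round, each agent privately draws a depth and plays its rule at the corresponding ancestor.

At each leaf, agent $i$ records the average of the vectors $u_i(\cdot,a_{-i})$. For a node $v$, let $\hat r(v)$ be the average of these records over the leaves below it. The rule $f_i(v)$ is the output of exponential weights [17] on the vectors $\hat r$ of the earlier siblings of $v$. It is therefore fixed before any leaf below $v$ is visited. Over $B$ siblings, the average regret is at most $\sqrt{\ln m/(2B)}\le\varepsilon/4$ [4].

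Let $V_k$ and $P_k$ be the averages, over nodes of depth $k$, of $\max_a\hat r(v)_a$ and of $\sum_af_i(v)_a\hat r(v)_a$. The regret bound says that $P_k\ge V_{k-1}-\varepsilon/4$. Hence
$$\frac1R\sum_{k=1}^R(V_k-P_k)\le\frac{V_R-V_0}R+\frac\varepsilon4\le\frac\varepsilon2 .$$

By Hoeffding's inequality and a union bound, with probability at least $0.9$ every entry of every record is within $\varepsilon/4$ of its conditional mean. Given the signal $v$, the mediator's leaf is uniform below $v$. So each entry of $\hat r(v)$ is then within $\varepsilon/4$ of the agent's true conditional expected utility for that action. Its gain from changing its rule is at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$. □
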